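# The Least Maximum Risk of a Superefficient Estimate of a Normal Mean: Exact Errors of Finite Subproblems and the Deficiency of Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_d(\theta,I)$, with $d$ fixed. Let $M(\epsilon)$ be the least maximum quadratic risk among all estimates whose risk at zero is at most $\epsilon$. For every fixed $J$ we show that, as $\epsilon\to0$, $M(\epsilon)$ exceeds the value of its hardest subproblem on $J$ spheres by an amount asymptotic to an explicit constant times $\epsilon^J(\log\frac1\epsilon)^{-J(d-1)/2}$. For $d=1$ this amount is $2(\epsilon/4)^J$. A parallel theorem holds for the minimax Bayes risk over sparse priors. We also evaluate $M(\epsilon)$ to within $o(1)$, and show that the best estimate of Hodges' type has maximum risk $M(\epsilon)+2+o(1)$.

## 1 Introduction

Hodges' estimate has a very small risk at zero, and pays for it with a high peak of risk nearby. We ask how high that peak must be. Consider $n$ independent $N_d(\theta,I)$ observations, with $d$ fixed and squared error loss. By sufficiency and rescaling, we may work with a single observation $X\sim N_d(\theta,I)$. Risks on the original scale are ours divided by $n$. The generalized Hodges estimates are

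$$S_{\gamma,a}(X)=X\,1\{|X|>\gamma\}+aX\,1\{|X|\le\gamma\},\qquad 0\le a\le1, \tag{1.1}$$

where $\gamma=\sqrt n\,c_n$ corresponds to a threshold $c_n$ for the sample mean. We write $S_\gamma=S_{\gamma,0}$.

For $d=1$, DasGupta and Johnstone (2014, Theorem 1.2.6) expand the risk of $S_\gamma$ at points below the threshold. From this they conjecture an approximation to its maximum, and use the conjecture to choose $\gamma$ subject to a bound on the risk at zero. We study the same restricted minimax problem over all estimates:

$$M(\epsilon)=\inf\Big\{\sup_\theta R(\theta,\delta):\ R(0,\delta)\le\epsilon\Big\}.$$

Its penalized form is

$$N(w)=\inf_\delta\Big\{wR(0,\delta)+\sup_\theta R(\theta,\delta)\Big\}.$$

The minimax Bayes risk over priors with mass at least $1-\alpha$ at zero is $\mathcal B(\alpha)=\alpha N((1-\alpha)/\alpha)$.

For a nonempty set $A$ of radii, define $M_A$ and $N_A$ by restricting the suprema to $|\theta|\in A$. Let $M_J$ and $N_J$ be their suprema over sets of at most $J$ radii. These are the values of the *hardest subproblems on $J$ spheres*. For $d=1$, such a subproblem involves at most $2J+1$ parameter points. Put

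$$k=\frac{d-1}2,\qquad K(x)=\max_{u\ge0}u^2\Phi(x-u),$$

$$C_{d,J}=2\Big(\frac{\Gamma(d/2)}{2\sqrt\pi}\Big)^J\Big[(J+1)\exp\Big(2J-\sum_{j=2}^{J+1}\frac1j\Big)\Big]^k .$$

With $d$ and $J\ge1$ fixed, our results are as follows.

a) The main result (Theorem 4.1) is that, as $\epsilon\to0$,
$$M(\epsilon)-M_J(\epsilon)\sim C_{d,J}\,(\epsilon/2)^J\big(\log\tfrac1\epsilon\big)^{-kJ}.$$
Thus finite subproblems determine $M$ to every polynomial order in $\epsilon$, with an asymptotically exact error. For $d=1$, three points give $M(\epsilon)=M_1(\epsilon)+\epsilon/2+o(\epsilon)$.

b) The corresponding statement holds for $N(w)$ as $w\to\infty$ (Theorem 3.3). For $d=1$, the least favorable symmetric three point prior with mass $1-\alpha$ at zero falls short of $\mathcal B(\alpha)$ by $\alpha^2(1+o(1))$ as $\alpha\to0$ (Corollary 3.4).

c) We express $M(\epsilon)$ through $K$ to within $o(1)$. We find an asymptotically optimal member of the class (1.1), and show that it exceeds $M(\epsilon)$ by $2+o(1)$ in every dimension (Theorems 4.1 and 4.2).

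d) We find the height and location of the peak risk of $S_\gamma$ to within $o(1)$ as $\gamma\to\infty$ (Theorem 2.3). This proves the conjectures of DasGupta and Johnstone on the location and the leading term, and corrects the second term.

The link between restricted and penalized problems is due to Hodges and Lehmann (1952). Bickel (1983) studied $M$ for $d=1$. The leading term $2\log(1/\epsilon)$ and the use of three point priors go back to that work; see also Donoho and Johnstone (1994) and Brown and Low (1996). Bickel and Collins (1983) proved discreteness of the least favorable prior, and Koenker and Gu (2026) compute it numerically. Taeb et al. (2013) use priors on one sphere for block sparse means.

The closest earlier work is Johnstone (1994). It gives a partial expansion of the scalar sparse minimax risk on a logarithmic scale, and verifies a conjecture of Mallows (1978) to the accuracy of that expansion. Our priors are modeled on the geometric lattice priors of those two papers, with every spacing and weight left adjustable. Guo, Weng and Maleki (2022) show that hard thresholding attains the first two terms of the sparse minimax risk. Han (2026) makes much finer comparisons within a class of posterior means, and analyzes the peak risk of one sided hard thresholding along the way. The case $d=1$ of d) is therefore close to known results. We know of no earlier determination of $M$ or $N$ with polynomially small error.

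## 2 Risk Functions of Thresholding and Ladder Estimates

Throughout, $\tau\to\infty$, $\bar\Phi=1-\Phi$, and

$$\rho=\sqrt{2\log\tau},\qquad \Omega=[\rho-\sqrt\rho,\ \rho+\sqrt\rho].$$

We write $O^*(\tau^c)$ for a quantity bounded in absolute value by $\tau^{c+o(1)}$. A quantity is *negligible* if it is $O(\tau^{-c})$ for every $c$. Constants may depend on $d$ and on the number of spheres, and estimates are uniform in all other variables. For $s$ within a bounded distance of $\Omega$, each of $\phi(s)$, $\bar\Phi(s)$ and $|\phi'(s)|$ equals $\tau^{-1+o(1)}$.

### 2.1 Global Formulas and Two Lemmas

Take $\theta=(t,0,\dots,0)$ with $t\ge0$. Write $X=\theta+Z=(U,X_\perp)$, with $U$ scalar, and put $Y=|X|$ and $W=|X_\perp|^2$. Then $EW=2k$. We call $\{|Z|\le\log\tau\}$ the *typical event*. Its complement contributes negligibly to the expectation of anything bounded by a polynomial in $\tau$ and $|Z|$.

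Let $\sigma_t$ be the uniform distribution on the sphere of radius $t$, and let $\Psi(z)=\int e^{z\omega_1}\sigma_1(d\omega)$. The density of $Y$ is

$$f_t(y)=f_0(y)e^{-t^2/2}\Psi(ty),\qquad f_0(y)=c_dy^{d-1}e^{-y^2/2},\qquad c_d=\frac{2^{1-d/2}}{\Gamma(d/2)}.$$

Put $\xi_t(y)=t\Psi'(ty)/\Psi(ty)$. It lies in $[0,t]$, and it increases strictly with $t$ because $\log\Psi$ is even and strictly convex. We have $\Psi(z)=\Gamma(d/2)(2/z)^{d/2-1}I_{d/2-1}(z)$ and $\Psi'/\Psi=I_{d/2}/I_{d/2-1}$. The standard Bessel expansion $I_\nu(z)=e^z(2\pi z)^{-1/2}\{1-(4\nu^2-1)/(8z)+O(z^{-2})\}$ therefore gives, for $t,y\ge\tau/2$,

$$f_t(y)=(y/t)^k\phi(y-t)\{1+O(\tau^{-2})\},\qquad \xi_t(y)=t-k/y+O(\tau^{-3}). \tag{2.1}$$

The posterior mean under $\sigma_t$ is $\xi_t(Y)X/Y$. Also $E_t(\theta\cdot X/Y\mid Y)=\xi_t(Y)$, so a radial estimate $g(Y)X/Y$ has risk

$$E_t\big[(g(Y)-\xi_t(Y))^2+t^2-\xi_t(Y)^2\big]. \tag{2.2}$$

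Each peak of risk will have the shape of $\kappa_x(u)=u^2\Phi(x-u)$, $u\ge0$.

**Lemma 2.1** *Let $|x-\tau|\le2$ and write $s=x-u$. For large $\tau$:*

*(i) $\kappa_x'(u)\ge\tau$ at $s=\rho+\sqrt\rho$, and $\kappa_x'(u)\le-\tau$ at $s=\rho-\sqrt\rho$. If $s\notin\Omega$, then $\kappa_x(u)\le K(x)-\tau\sqrt\rho/2$.*

*(ii) $\kappa_x''(u)\le-\tau^{1-o(1)}$ if $s$ is within distance $1$ of $\Omega$.*

*(iii) The unique maximizer is $x-z(x)$, where $\tau\phi(z(x))\to2$ and $z(x)=\rho+O(1/\rho)$. Moreover, $K(x)=x^2-2x\rho+O(\tau/\rho)$ and $K'(x)=2x+O(\rho)$.*

*Proof* The function $\kappa_x$ is strictly log-concave, hence unimodal, and

$$\kappa_x'(u)=u\{2\Phi(s)-u\phi(s)\},\qquad \kappa_x''(u)=2\Phi(s)-4u\phi(s)-u^2s\phi(s).$$

The second formula gives (ii). Next, $\tau\phi(s)=(2\pi)^{-1/2}e^{(\rho^2-s^2)/2}$ tends to $0$ on the upper quarter of $\Omega$ and to $\infty$ on the lower quarter. So $\kappa_x'\ge\tau$ on the former and $\kappa_x'\le-\tau$ on the latter. With unimodality, this gives (i).

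It follows that $z=z(x)$ lies in $\Omega$, and it solves $(x-z)\phi(z)=2\Phi(z)$. Hence $\tau\phi(z)\to2$, $z^2=\rho^2+O(1)$ and $\bar\Phi(z)=O(1/(\tau\rho))$. Now use $K(x)=(x-z)^2\Phi(z)$ and the envelope formula $K'(x)=(x-z)^2\phi(z)=2(x-z)\Phi(z)$. ∎

The second lemma describes a smoothed threshold.

**Lemma 2.2** *Fix $j\ge1$, and let $T=j\tau+O(\rho)$ and $s=T-t$. Let $p=1/(1+e^{-\ell})$, where $\ell$ is strictly increasing, $\ell(T)=0$, and $\ell'=\tau+O(\rho)$ on $[T-1,T+1]$. Then*

$$E_t|p(Y)-1\{U>T\}|=\begin{cases}O(\tau^{-1})&\text{for all }t\ge0,\\ O^*(\tau^{-2})&\text{for }s\in\Omega.\end{cases} \tag{2.3}$$

*For $s\in\Omega$ and $i=1,2$,*

$$E_t\,p(Y)^i=\bar\Phi(s)+\Big(\frac kj+1-i\Big)\frac{\phi(s)}\tau+O^*(\tau^{-3}). \tag{2.4}$$

*The expansion with $i=1$ also holds for $P_t(Y>T)$.*

*Proof* Let $\Lambda$ be the maximum of $i$ independent standard logistic variables, independent of $X$. Then $p(y)^i=P(\Lambda<\ell(y))$ and $E\Lambda=i-1$. Apart from an event of negligible probability, $|\Lambda|+W\le\log^2\tau$. When this holds, $\ell^{-1}(\Lambda)=T+\Lambda/(\tau+O(\rho))$. Since $Y^2=U^2+W$, the inequality $\Lambda<\ell(Y)$ is then equivalent to $|U|>T+D$, where $D$ is a function of $(\Lambda,W)$ with

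$$|D|\le C\frac{|\Lambda|+W}\tau,\qquad D=\frac{\Lambda-W/(2j)}\tau+O^*(\tau^{-2}).$$

Set $D=0$ on the exceptional event. The variable $U$ is independent of $D$, and $P_t(U<1-T)$ is negligible. Up to negligible terms, therefore, $E_tp(Y)^i=E\bar\Phi(s+D)$, and for $i=1$ the left side of (2.3) is $E|\Phi(s+D)-\Phi(s)|$. Taylor's formula gives (2.3) and (2.4). For $P_t(Y>T)$, take $\Lambda=0$. ∎

### 2.2 Global Maximum of the Risk of Hodges' Estimate

**Theorem 2.3** *As $\gamma\to\infty$,*

$$\bar R(\gamma):=\sup_\theta R(\theta,S_\gamma)=K(\gamma)-(d-1)+o(1),$$

*and every maximizer satisfies $|\theta|=\gamma-\sqrt{2\log\gamma}+o(1)$.*

*Proof* Take $\tau=\gamma$. Since $Y\ge U$,

$$R(\theta,S_\gamma)=t^2P_t(Y\le\gamma)+E_t[|Z|^2;Y>\gamma]\le\kappa_\gamma(t)+d. \tag{2.5}$$

If $\gamma-t\notin\Omega$, this is at most $K(\gamma)+d-\tau\sqrt\rho/2$. If $s=\gamma-t\in\Omega$, Lemma 2.2 shows that the second term of the risk is $O^*(\tau^{-1})$, and that the first is

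$$t^2\{\Phi(s)-k\phi(s)/\gamma\}+o(1)=\kappa_{\gamma-k/\gamma}(t)+o(1).$$

The maximum is thus $K(\gamma-k/\gamma)+o(1)=K(\gamma)-2k+o(1)$. Parts (ii) and (iii) of Lemma 2.1 locate the maximizers. ∎

**Remark** On the original scale, if $nc_n^2\to\infty$, the peak has height

$$c_n^2-(2+o(1))\,c_n\sqrt{\log(nc_n^2)/n}$$

and occurs at $|\theta|=c_n-\sqrt{\log(nc_n^2)/n}+o(n^{-1/2})$. This proves (4.31) and the first half of (4.35) in DasGupta and Johnstone (2014). In the second half, $\log n$ should be $\log(nc_n^2)$.

### 2.3 Ladder Estimates and Behavior Near Their Peaks

A *ladder* of length $m$ is a choice of $x_j\in[\tau-1,\tau+1]$ and $s_j\in\Omega$ for $1\le j\le m$. It determines thresholds, radii and weights by

$$\mu_0=0,\qquad T_j=\mu_{j-1}+x_j,\qquad \mu_j=T_j-s_j,$$

$$v_1=1,\qquad v_jf_{\mu_j}(T_j)=v_{j-1}f_{\mu_{j-1}}(T_j)\quad(1\le j\le m).$$

Both $T_j$ and $\mu_j$ equal $j\tau+O(\rho)$. By (2.1),

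$$v_0\sim\frac{\phi(s_1)}{f_0(x_1)},\qquad \frac{v_j}{v_{j-1}}\sim\Big(\frac j{j-1}\Big)^k\frac{\phi(x_j)}{\phi(s_j)}\quad(j\ge2). \tag{2.6}$$

In particular, $V_i:=v_1+\dots+v_i\to1$ for $1\le i\le m$.

For $0\le i\le m$, let $B_i$ be the Bayes risk of the unnormalized prior $\pi_i=\sum_{j=0}^iv_j\sigma_{\mu_j}$. Its Bayes estimate is $g_i(Y)X/Y$, where

$$g_i=\frac1{F_i}\sum_{j=0}^iv_jf_{\mu_j}\xi_{\mu_j},\qquad F_i=\sum_{j=0}^iv_jf_{\mu_j}.$$

The *ladder estimate* $\delta$ equals $g_m(Y)X/Y$ if $Y\le(m+\frac12)\tau$, and equals $X$ otherwise. Note that $|\delta(X)-X|\le C\tau$. Write $r(t)$ for its risk at $|\theta|=t$, and put $\Omega_j=\{t:T_j-t\in\Omega\}$.

Let $\ell_j=\log\{v_jf_{\mu_j}/(v_{j-1}f_{\mu_{j-1}})\}$ and $p_j=1/(1+e^{-\ell_j})$. Then $\ell_j(T_j)=0$. The derivative $\ell_j'=\xi_{\mu_j}-\xi_{\mu_{j-1}}$ is positive, and equals $\tau+O(\rho)$ for $y\ge\tau/2$. So Lemma 2.2 applies to $p_j$.

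If $|y-j\tau|\le\tau/2$, then $\ell_i(y)\ge\tau^2/3$ for $i<j$, and $\ell_i(y)\le-\tau^2/3$ for $i>j$. The posterior probability outside spheres $j-1$ and $j$ is therefore negligible, and

$$g_m=\xi_{\mu_{j-1}}+(\xi_{\mu_j}-\xi_{\mu_{j-1}})p_j+\text{negligible}\qquad(|y-j\tau|\le\tau/2). \tag{2.7}$$

For $j=1$ this holds on all of $(0,3\tau/2]$.

**Proposition 2.4** *Uniformly over ladders of length $m$, for $1\le j\le m$ and large $\tau$:*

*(a) On $\Omega_j$, $\ r(t)=\kappa_{x_j-(1+k/j)/\tau}(t-\mu_{j-1})+2k\,1\{j>1\}+o(1)$.*

*(b) On $\Omega_j$, the first two derivatives of $r(t)-\kappa_{x_j}(t-\mu_{j-1})$ are $O^*(1)$.*

*(c) Outside $\Omega_1\cup\dots\cup\Omega_m$, $\ r(t)\le K(\tau)-\tau\sqrt\rho/3$.*

*Proof* Abbreviate $b=\mu_{j-1}$, $h=\mu_j-b$, $T=T_j$, $p=p_j(Y)$, $u=t-b$ and $s=T-t$. Note that $u-h=s_j-s$.

For (a), work on the typical event. By (2.1), $t^2-\xi_t^2=2k+o(1)$. If $j>1$, (2.7) gives $\xi_t-g_m=u-hp+O(\tau^{-3})$. If $j=1$, it gives $\xi_t-g_m=u-hp-k(1-p)/Y+O(\tau^{-3})$, whose square is $(u-hp)^2-2k(1-p)^2+o(1)$. Since $E_tp\to0$, (2.2) yields in both cases

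$$r(t)=E_t(u-hp)^2+2k\,1\{j>1\}+o(1).$$

Both $u$ and $h$ are $\tau+O(\rho)$. So by (2.4),

$$\begin{aligned}E_t(u-hp)^2&=u^2(1-E_tp)+(u-h)^2E_tp-h^2E_t[p(1-p)]\\&=u^2\{\Phi(s)-(1+k/j)\phi(s)/\tau\}+O^*(\tau^{-1}).\end{aligned}$$

Taylor's formula gives (a).

For (b) and (c), suppose first that $|t-j\tau|\le\tau/4$. Compare $\delta$ with

$$\delta^\circ(X)=\big(b+h1\{U>T\},\ bX_\perp/T\big).$$

The risk of $\delta^\circ$ at $(t,0,\dots,0)$ is exactly

$$r^\circ(t)=\kappa_{x_j}(u)+(s_j-s)^2\bar\Phi(s)+2kb^2/T^2. \tag{2.8}$$

On the typical event, $g_m(Y)=b+hp+O(1/\tau)$ and $0\le1-U/Y\le W/Y^2$. Hence $\Delta=|\delta-\delta^\circ|$ satisfies there

$$\Delta\le C\Big\{\tau|p-1\{U>T\}|+\frac{1+W}\tau+|X_\perp|\Big(p+\frac{1+|Y-T|}\tau\Big)\Big\}.$$

By Lemma 2.2, $E_t\Delta=O(1)$, and $E_t\Delta=O^*(\tau^{-1})$ on $\Omega_j$. Now

$$r(t)-r^\circ(t)=E_t\big[|\delta|^2-|\delta^\circ|^2-2t(\delta_1-\delta_1^\circ)\big],$$

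where the subscript denotes the first coordinate. This is bounded in absolute value by $CE_t[(\tau+|Z|)\Delta]=O(\tau)$. Differentiating the Gaussian density bounds its first two derivatives by $CE_t[(\tau+|Z|)(1+|Z|)^2\Delta]$. On $\Omega_j$ this bound is $O^*(1)$, as is seen by restricting to the typical event. The middle term of (2.8) has first and second derivatives $O^*(\tau^{-1})$ there. This proves (b).

Next let $|t-j\tau|\le\tau/4$ and $t\notin\Omega_j$. If $s\ge0$, the middle term of (2.8) is $O(\rho^2)$. Then (c) follows from Lemma 2.1(i), because $K(x_j)=K(\tau)+O(\tau)$. If $s<0$, the first two terms of (2.8) are at most $\tau^2/2+O(\tau)$ and $(\frac1{16}+o(1))\tau^2$. Then $r(t)\le0.6\tau^2$, which is enough.

Finally, suppose $|t-j\tau|>\tau/4$ for all $1\le j\le m$. On the typical event, $Y$ is at distance at least $\tau/5$ from every $T_j$. By (2.7), either $\delta(X)=X$, or $g_m(Y)=\mu_i+o(1)$, where $i$ is the number of thresholds below $Y$. In both cases $|\delta(X)-X|\le(\frac34+o(1))\tau$. So again $r(t)\le0.6\tau^2$. ∎

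Set $\beta_1=0$ and $\beta_j=2-1/j$ for $j\ge2$.

**Corollary 2.5** *For large $\tau$, $r$ is strictly concave on $\Omega_j$. Its derivative is positive at the left end and negative at the right end. Its maximizer $t_j$ in $\Omega_j$ satisfies $\tau\phi(T_j-t_j)\to2$, and*

$$P_j:=\max_{\Omega_j}r=K(x_j)-2-2k+2k\beta_j+o(1). \tag{2.9}$$

*Outside $\Omega_1\cup\dots\cup\Omega_m$, $r$ is smaller than every $P_j$.*

*Proof* Concavity and the signs follow from (b) and Lemma 2.1. At $t_j$, (b) gives $u\{2\Phi(s)-u\phi(s)\}=O^*(1)$, so $\tau\phi(s)\to2$. Part (a) and $K'\sim2\tau$ give (2.9). The last claim follows from (c), since $P_j=K(\tau)+O(\tau)$. ∎

## 3 Comparison of Bayes Risks

The risk approximations above are accurate only to $o(1)$. Two devices turn them into results with polynomially small errors. We compute the effect of the outermost sphere relative to its own small weight, and we make the heights of the peaks exactly equal.

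### 3.1 The Effect of One More Sphere

**Lemma 3.1** *Uniformly over ladders of length $m\ge1$,*

$$\sum_{j=0}^mv_jr(\mu_j)=B_m+o(v_m), \tag{3.1}$$

$$\sum_{j=0}^{m-1}v_jr(\mu_j)=B_{m-1}+v_m\{\tau\phi(s_m)+o(1)\}. \tag{3.2}$$

*Proof* Write $\delta=g(Y)X/Y$. Its integrated risk under $\pi_i$ is $B_i+\int(g-g_i)^2F_i\,dy$. For $y>(m+\frac12)\tau$, every $\ell_j$ is positive, so $F_{m-1}\le F_m\le(m+1)v_mf_{\mu_m}$. This region therefore contributes $v_m$ times a negligible quantity, both for $i=m$ and for $i=m-1$. Elsewhere $g=g_m$, which proves (3.1).

Let $q=v_mf_{\mu_m}/F_m$. Then $g_m-g_{m-1}=q(\xi_{\mu_m}-g_{m-1})$ and $qF_{m-1}=(1-q)v_mf_{\mu_m}$. Thus

$$(g_m-g_{m-1})^2F_{m-1}=v_m\,q(1-q)(\xi_{\mu_m}-g_{m-1})^2f_{\mu_m}.$$

On the typical event for $t=\mu_m$, the differences $q-p_m$ and $g_{m-1}-\xi_{\mu_{m-1}}$ are negligible, by the bounds on $\ell_i$ that led to (2.7). Hence the integral over $y\le(m+\frac12)\tau$ equals

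$$v_m\big\{(\tau+O(\rho))^2E_{\mu_m}[p_m(1-p_m)]+o(1)\big\}.$$

By (2.4), the expectation is $\phi(s_m)/\tau+O^*(\tau^{-3})$. This gives (3.2). ∎

### 3.2 Equalizing the Peaks

From now on, given a large $w$, let $\tau$ be the large root of $w\tau f_0(\tau)=2$. Then

$$\tau^2=2\log w+d\log(2\log w)+2\log(c_d/2)+o(1). \tag{3.3}$$

Define

$$\eta_1=1,\qquad \eta_j=\eta_{j-1}\Big(\frac j{j-1}\Big)^ke^{k\beta_j}\,\frac{\tau\phi(\tau)}2\quad(j\ge2).$$

Since

$$\frac{\tau\phi(\tau)}2=\frac1{w\sqrt{2\pi}\,c_d\,\tau^{2k}}\sim\frac{\Gamma(d/2)}{2\sqrt\pi\,w(\log w)^k},$$

we have

$$2\eta_{J+1}\sim C_{d,J}\,w^{-J}(\log w)^{-kJ}. \tag{3.4}$$

We use the Poincaré–Miranda theorem (Miranda 1940). It states that a continuous map from a box in $\mathbb R^l$ to $\mathbb R^l$ has a zero if, for each $i$, its $i$th component is positive on one of the two faces normal to the $i$th axis and negative on the other.

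**Lemma 3.2** *Let $1\le i\le m$, and prescribe the steps $(x_j,s_j)$ with $i<j\le m$. Let $G$ be a continuous function of the first $i$ steps that tends to $1$ uniformly as $w\to\infty$. For large $w$, the first $i$ steps can be chosen so that*

$$v_0=wG,\qquad r(\mu_j)=P_j=P_1\quad(1\le j\le i).$$

*For this choice, $P_1=K(\tau)-2-2k+o(1)$. Moreover, $\tau\phi(s_j)\to2$ and $v_j\sim\eta_j$ for $1\le j\le i$.*

*Proof* Use the box given by $|x_1-\tau|\le\frac12$, by $|x_j-\tau|\le1$ for $2\le j\le i$, and by $s_j\in\Omega$ for $j\le i$. Pair its coordinates with the following functions, which are continuous by dominated convergence.

- With $s_j$, pair $r'(\mu_j)$. When $s_j$ is an end of $\Omega$, $\mu_j$ is an end of $\Omega_j$. Corollary 2.5 gives opposite signs on the two faces.
- With $x_j$, $j\ge2$, pair $P_j-P_1=K(x_j)-K(x_1)+O(1)$. It has sign $\pm$ at $x_j=\tau\pm1$.
- With $x_1$, pair $v_0/w-G$. By (2.6),
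$$\frac{v_0}w\sim\frac{\tau\phi(s_1)}2\,\frac{f_0(\tau)}{f_0(x_1)}. \tag{3.5}$$
This is $e^{\pm\tau/2+o(\tau)}$ at $x_1=\tau\pm\frac12$, so the signs are again opposite.

There is therefore a common zero. At that point $\mu_j$ is the maximizer of $r$ on $\Omega_j$, so $r(\mu_j)=P_j$ and $\tau\phi(s_j)\to2$. Then (3.5) forces $f_0(x_1)\sim f_0(\tau)$, that is, $x_1=\tau+o(1/\tau)$. Formula (2.9) gives the value of $P_1$, and also $x_j=\tau-k\beta_j/\tau+o(1/\tau)$. Thus $\phi(x_j)\sim e^{k\beta_j}\phi(\tau)$, and (2.6) gives $v_j\sim\eta_j$. ∎

### 3.3 The Exact Error of the Hardest Finite Subproblem

**Theorem 3.3** *Fix $d,J\ge1$. As $w\to\infty$,*

$$N(w)=K(\tau)-2k+o(1), \tag{3.6}$$

$$N(w)-N_J(w)\sim C_{d,J}\,w^{-J}(\log w)^{-kJ}. \tag{3.7}$$

*Proof* An average risk is at most a maximum risk. So for any ladder and any $1\le i\le m$,

$$v_0=wV_i\quad\Longrightarrow\quad B_i/V_i\le N_i(w)\le N(w). \tag{3.8}$$

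*Step 1: proof of (3.6).* Apply Lemma 3.2 with $i=m=1$ and $G=1$. By (3.8), Corollary 2.5 and (3.1),

$$B_1\le N(w)\le wr(0)+P_1=B_1+o(1).$$

Since $B_0=0$, (3.2) gives $wr(0)\to2$. The value of $P_1$ now gives (3.6).

*Step 2: the upper bound in (3.7).* Apply Lemma 3.2 with $i=m=J+1$ and $G=V_J$. The ladder estimate has maximum risk $P_1$, attained at each of $\mu_1,\dots,\mu_m$. The left side of (3.2) is $V_J\{wr(0)+P_1\}$. Therefore

$$N(w)\le wr(0)+P_1=\frac{B_J}{V_J}+(2+o(1))\eta_{J+1}\le N_J(w)+(2+o(1))\eta_{J+1}. \tag{3.9}$$

*Step 3: the lower bound in (3.7).* For each $1\le m\le J+1$, we construct an estimate $\delta^{(m)}$ with

$$wR(0,\delta^{(m)})+\sup_{||\theta|-m\tau|\ge\tau/2}R(\theta,\delta^{(m)})\le N(w)-(2+o(1))\eta_m. \tag{3.10}$$

For $m=1$, take $S_{\tau+1}$. Its risk at zero is asymptotic to $(\tau+1)f_0(\tau+1)=o(1/w)$. By (2.5) and Lemma 2.1, the supremum in (3.10) is at most $K(\tau)-\tau\sqrt\rho/3$. So (3.10) follows from (3.6).

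For $m\ge2$, consider two ladders that share their first $m-1$ steps. Their last steps are

$$(x_m,s_m)=(\tau+1,\ \rho),\qquad(\tilde x_m,\tilde s_m)=(\tau-k\beta_m/\tau,\ z(\tau)).$$

Tildes refer to the second ladder. Choose the shared steps by applying Lemma 3.2 to the first ladder, with $i=m-1$ and $G=\tilde V_m$. Let $\delta^{(m)}$ be the estimate of the first ladder. By Corollary 2.5, its risk is at most $P_1$ outside $\Omega_m$. The left side of (3.10) is thus at most $wr(0)+P_1$.

By (2.6), $\tilde v_m\sim\eta_m$ and $v_m=o(\eta_m)$. As $\tau\phi(\rho)$ is constant, (3.2) for the first ladder gives

$$B_{m-1}=v_0r(0)+V_{m-1}P_1+o(\eta_m). \tag{3.11}$$

For the second ladder, put $z=z(\tau)$. Proposition 2.4(a) and $\tau\phi(z)\to2$ give

$$\begin{aligned}\tilde r(\tilde\mu_m)&=\Big(\tau-z-\frac{k\beta_m}\tau\Big)^2\Phi\Big(z-\frac{1+k/m}\tau\Big)+2k+o(1)\\&=K(\tau)-2k\beta_m-2(1+k/m)+2k+o(1)=P_1+o(1).\end{aligned}$$

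The two ladders have the same $B_{m-1}$. Subtract (3.2) from (3.1) for the second ladder, and then use (3.11) and $v_0=w\tilde V_m$:

$$\tilde B_m=B_{m-1}+\tilde v_m\{P_1+2+o(1)\}=\tilde V_m\{wr(0)+P_1\}+(2+o(1))\eta_m.$$

By (3.8), $\tilde B_m\le\tilde V_mN(w)$. This proves (3.10).

A set $A$ of at most $J$ radii misses one of the $J+1$ disjoint intervals $\{t:|t-m\tau|<\tau/2\}$, $1\le m\le J+1$. For large $w$ we have $\eta_m\ge\eta_{J+1}$, so the corresponding $\delta^{(m)}$ shows that

$$N_A(w)\le N(w)-(2+o(1))\eta_{J+1}.$$

The $o(1)$ does not depend on $A$. Take the supremum over $A$, and combine with (3.9) and (3.4). ∎

**Corollary 3.4** *Let $\mathcal B_J(\alpha)$ be the supremum of the Bayes risks of the priors $(1-\alpha)\sigma_0+\alpha Q$, where $Q$ is carried by at most $J$ spheres centered at zero. For fixed $d$ and $J$, as $\alpha\to0$,*

$$\mathcal B(\alpha)-\mathcal B_J(\alpha)\sim C_{d,J}\,\alpha^{J+1}\big(\log\tfrac1\alpha\big)^{-kJ}.$$

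*In particular, for $d=1$ and $Z\sim N(0,1)$,*

$$\mathcal B(\alpha)=\sup_{\mu>0}\alpha\mu^2\Big\{1-E\frac{\alpha e^{-\mu^2}\sinh^2(\mu Z)}{1-\alpha+\alpha e^{-\mu^2/2}\cosh(\mu Z)}\Big\}+\alpha^2+o(\alpha^2).$$

*Proof* Let $w=(1-\alpha)/\alpha$. Every such prior has Bayes risk at most $\alpha N_J(w)$. The prior $\pi_J$ of Step 2, once normalized, has the required form and has Bayes risk $\alpha B_J/V_J$. The first claim follows from (3.7) and (3.9).

For $d=1$, concavity and symmetry of the Bayes risk allow us to take $Q=\sigma_\mu$. The expression under the supremum is the Bayes risk of $(1-\alpha)\sigma_0+\alpha\sigma_\mu$, and $C_{1,1}=1$. ∎

**Remark** By (3.7) and (3.9), the ladder estimate of Step 2 attains $N(w)$ to within $o(w^{-J}(\log w)^{-kJ})$. It is specified by $2J+2$ real parameters.

## 4 The Restricted Minimax Risk and Optimal Thresholding

### 4.1 All Estimates

We now return to a fixed bound on the risk at zero, and prove the main result.

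**Theorem 4.1** *Fix $d,J\ge1$ and put $L=\log(1/\epsilon)$. As $\epsilon\to0$,*

$$M(\epsilon)=M_J(\epsilon)+C_{d,J}\,(\epsilon/2)^JL^{-kJ}(1+o(1)), \tag{4.1}$$

*and*

$$M(\epsilon)=K(\sqrt{2L})+d\log L+2\log\frac2{\Gamma(d/2)}-d-1+o(1). \tag{4.2}$$

*Proof* For any nonempty set $A$ of radii, $M_A$ is nonincreasing on $(0,\infty)$. It is finite, by hard thresholding, and convex, because risk is convex in $\delta$. Also $N_A(w)=\inf_{\epsilon>0}\{w\epsilon+M_A(\epsilon)\}$. A supporting line at $\epsilon$ therefore gives $M_A(\epsilon)=\max_{w\ge0}\{N_A(w)-w\epsilon\}$. Take $A=[0,\infty)$, and separately take the supremum over sets of at most $J$ radii. We get

$$M(\epsilon)=\max_{w\ge0}\{N(w)-w\epsilon\},\qquad M_J(\epsilon)=\sup_{w\ge0}\{N_J(w)-w\epsilon\}. \tag{4.3}$$

Put $w=2c/\epsilon$, with $c$ in a compact subset of $(0,\infty)$. By (3.3), $\tau-\sqrt{2L}=O(L^{-1/2}\log L)$. Lemma 2.1(iii) then gives $K(\tau)=K(\sqrt{2L})+\tau^2-2L+o(1)$. By (3.6), uniformly in such $c$,

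$$N(w)-w\epsilon=K(\sqrt{2L})+d\log(2L)+2\log c_d-2k+2\log c-2c+o(1). \tag{4.4}$$

The left side is concave in $c$ on $[0,\infty)$, and $2\log c-2c$ has its unique maximum at $c=1$. Consequently, any $w$ that maximizes $N(w)-w\epsilon$ to within $o(1)$ satisfies $w\sim2/\epsilon$. Setting $c=1$ in (4.4) gives (4.2).

Let $w_1$ attain the first maximum in (4.3). Then $w_1\sim2/\epsilon$, and

$$M(\epsilon)-M_J(\epsilon)\le N(w_1)-N_J(w_1).$$

By (3.7), this is the upper bound in (4.1).

Now let $w_2$ attain the second supremum in (4.3) to within $\epsilon^{J+1}$. Since $N\ge N_J$ and $M-M_J\to0$, the point $w_2$ maximizes $N(w)-w\epsilon$ to within $o(1)$. So $w_2\sim2/\epsilon$. Finally,

$$M(\epsilon)-M_J(\epsilon)\ge N(w_2)-N_J(w_2)-\epsilon^{J+1},$$

and (3.7) gives the lower bound. ∎

**Example** One sphere gives $M$ with error

$$M(\epsilon)-M_1(\epsilon)\sim\frac{\Gamma(d/2)}{2\sqrt\pi}\Big(\frac{2e^{3/2}}L\Big)^{(d-1)/2}\epsilon.$$

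For $d=1$, the hardest symmetric subproblems on three, five and seven points have errors asymptotic to $\epsilon/2$, $\epsilon^2/8$ and $\epsilon^3/32$.

### 4.2 Optimal Thresholding

For $\epsilon<d$, let $\gamma_\epsilon$ solve $R(0,S_\gamma)=\epsilon$, that is, $d\,P(\chi^2_{d+2}>\gamma^2)=\epsilon$.

**Theorem 4.2** *Fix $d\ge1$. As $\epsilon\to0$,*

$$\inf\Big\{\sup_\theta R(\theta,S_{\gamma,a}):\ \gamma>0,\ 0\le a\le1,\ R(0,S_{\gamma,a})\le\epsilon\Big\}=M(\epsilon)+2+o(1),$$

*and $S_{\gamma_\epsilon}$ attains this value to within $o(1)$.*

*Proof* We have $R(0,S_\gamma)=\int_\gamma^\infty y^2f_0(y)\,dy\sim\gamma f_0(\gamma)$. Hence $\gamma_\epsilon^2=2L+d\log(2L)+2\log c_d+o(1)$. Theorem 2.3, Lemma 2.1(iii) and (4.2) give

$$\bar R(\gamma_\epsilon)=K(\gamma_\epsilon)-2k+o(1)=M(\epsilon)+2+o(1).$$

Conversely, $R(0,S_{\gamma,a})\ge\max\{a^2d,\ R(0,S_\gamma)\}$. The constraint thus forces $a\le\sqrt\epsilon$ and $\gamma\ge\gamma_\epsilon$. For small $\epsilon$, we have $\bar R(\gamma)\ge\gamma^2/4$ for all such $\gamma$. Since $|S_{\gamma,a}-S_\gamma|\le a\gamma$, Minkowski's inequality gives

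$$\sup_\theta R(\theta,S_{\gamma,a})\ge(1-2\sqrt\epsilon)^2\bar R(\gamma)\ge(1-2\sqrt\epsilon)^2\{K(\gamma_\epsilon)-2k+o(1)\}.$$

The last step uses Theorem 2.3 and the fact that $K$ is increasing. As $\sqrt\epsilon\,K(\gamma_\epsilon)\to0$, the theorem follows. ∎

**Remark** Suppose the risk at zero on the original scale must be at most $\epsilon_n/n$, where $\epsilon_n\to0$ at any rate. Then the threshold $c_n=\gamma_{\epsilon_n}/\sqrt n$ is optimal in the class (1.1) to within $o(1/n)$. Allowing arbitrary estimates lowers the maximum risk by a further $(2+o(1))/n$.

The choice $\gamma=\sqrt{\log n}$, proposed for $\epsilon_n\ge n^{-1/2}$ in (4.38) of DasGupta and Johnstone (2014), comes from the term corrected after Theorem 2.3. If $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(\log n)$, the ratio of its maximum risk to the optimum tends to infinity.
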